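# Valid Confidence Intervals for the AUC from the Minimum Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short a distribution-free confidence interval for the area under the ROC curve (AUC) can be, to first order, when it is computed from four numbers: the empirical AUC, an error rate, and the two class sizes. The answer depends on which error rate is reported. An error rate at a fixed threshold that beats the constant classifiers gives no first-order gain over the classical maximum-variance interval. The minimum error rate over thresholds does give a gain. We find the exact range of the asymptotic variance given the AUC and this minimum, and we turn any upper bound on the empirical variance into an explicit interval of Clopper–Pearson type.

For independent samples of continuous scores, with at least two examples in one class and three in the other, the interval has guaranteed coverage at every confidence level. When the class proportions tend to positive limits, no valid interval based on the same four numbers is asymptotically shorter on average over any rectangle of interior parameter values.

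## 1 Motivation

The reader of an evaluation report rarely has the scores of the classifier. For the error rate this does not matter, since the Clopper–Pearson interval [4] needs only the number of errors and the sample size. For the AUC, the reader must usually choose between a worst-case variance and a variance derived from a parametric model.

Cortes and Mohri [5] proposed using the error rate to avoid this choice. They computed the mean and variance of the AUC when all classifications with a given number of errors are equally likely, and derived intervals under that model. Their guarantee does not extend to every pair of score distributions. If both class-conditional error rates equal $e$, the AUC can lie anywhere between $(1-e)^2$ and $1-e^2$, so a valid interval that shrinks needs more than the error rate. Their underlying question remains: once the empirical AUC is known, how much does the error rate help if coverage is required for all distributions?

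We answer it with three results.

- **Coverage.** A beta distribution, fitted to the empirical AUC and to any upper bound on its estimated variance, gives an interval with finite-sample coverage for all continuous score distributions (Theorem 1). Its asymptotic length involves the ordinary normal quantile (Theorem 2).
- **Variance.** We give a sharp closed-form bound on that variance in terms of the AUC and the minimum error rate (Proposition 3).
- **Optimality.** In the averaged asymptotic sense of Theorem 3, the resulting interval is the shortest valid one based on these parameters. In the same sense, an error rate at a fixed threshold gives no gain, provided it is below the proportion of the smaller class.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 represents a ranking by a list of numbers in $[0,1]$ with the appropriate mean and variance. Section 5 solves the extremal problem for the variance. Section 6 constructs the interval and proves its validity and optimality. Section 7 evaluates the gain.

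## 2 Definitions and Properties of the AUC

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent scores of positive and negative examples, with continuous distribution functions $F$ and $G$. Ties can be broken at random, which gives them half credit in the AUC. Put $N=m+n$ and $h_{ij}=1_{X_i>Y_j}$. We call $H=(h_{ij})$ a *ranking matrix* and write $W$ for its number of zeros. The true and empirical AUC are

$$A=\mathbf P(X_1>Y_1),\qquad \hat A=1-\frac{W}{mn}.$$

Negating the scores and exchanging the classes transposes $H$ and preserves the AUC and the error counts. We therefore take $m\le n$. In Section 6 we assume $m\ge2$ and $n\ge3$.

Let $R_i$ and $C_j$ count the zeros in row $i$ and column $j$, and define

$$\Delta=\sum_{i=1}^m\Big(R_i-\frac Wm\Big)^2+\sum_{j=1}^n\Big(C_j-\frac Wn\Big)^2. \tag{1}$$

Up to the choice of divisors, $\Delta/(mn)^2$ is the variance estimate of DeLong et al. [7]. Suppose that $m/N\to p\in(0,1/2]$ and put $q=1-p$. Then $\sqrt N(\hat A-A)$ is asymptotically normal [13] with variance

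$$v=\frac{\operatorname{Var}G(X_1)}{p}+\frac{\operatorname{Var}F(Y_1)}{q},$$

and $N\Delta/(mn)^2\to v$ almost surely.

These quantities have a geometric form. As the threshold rises, the numbers $(x,y)$ of false negatives and false positives trace a monotone staircase from $(0,n)$ to $(m,0)$. This is the ROC curve, reflected and rescaled. The number of errors is $x+y$. Let $\mathcal M$ be the set of points of $[0,m]\times[0,n]$ lying coordinatewise below some point of the curve. Then

$$W=\operatorname{area}(\mathcal M),\qquad \Delta=2\iint_{\mathcal M}(x+y)\,dx\,dy-\frac{NW^2}{mn}. \tag{2}$$

We use (2) to define $W$ and $\Delta$ for any continuous monotone curve and any real $0<m\le n$. The population curve $t\mapsto(pF(t),\,q(1-G(t)))$ in the $p\times q$ box has $W=pq(1-A)$ and $\Delta=(pq)^2v$. Every continuous monotone curve across that box comes from some pair $F,G$.

## 3 Overview of Related Work

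The variance bound $A(1-A)/m$ is due to van Dantzig [6] and to Birnbaum and Klose [3], who also found the smallest variance for a given AUC. Its counterpart for $\Delta$ is

$$\Delta\le\Delta_0(W)=\frac{W(mn-W)}{m}. \tag{3}$$

Indeed, in the two-way analysis of variance of $H$, the row and column sums of squares add up to at least $\Delta/n$, and the total sum of squares is $W(mn-W)/(mn)$. The same argument applies to the indicator of any region $\mathcal M$. Equality requires that indicator to be a function of $x$ plus a function of $y$.

Hanley and McNeil [10] obtain a smaller variance by assuming exponential scores. The interval of [7] uses the observed variance, and its coverage is only asymptotic.

Finite-sample intervals based on $\hat A$, $m$ and $n$ follow from concentration inequalities [12, 1]. Xu and Tan [23] recently used bounds of this kind for binned scores. Empirical Bernstein inequalities for U-statistics [17, 16] adapt to the variance, but use a larger multiplier than the normal quantile.

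For a bounded mean, coverage can be combined with the normal quantile. This was shown by Romano and Wolf [18], and for Gaffke's interval by Vlassis and Thomas [21] and Ming et al. [15]. Such intervals can be applied to the AUCs of disjoint subsamples, but that requires the raw data. We know of no earlier determination of the best valid interval based on the AUC and an error rate.

Our proofs borrow several ideas. Averaging over matchings is due to Hoeffding [12]. Proposition 1 is a theorem of Haglund, Ono and Wagner [9] on rook placements. Products of the form (7) are standard in testing by betting [22]. The proof of Proposition 4 combines a differentiation in the style of Russo's formula [19] with Harris's inequality [11]. Comparison with a two-point distribution goes back at least to Bennett [2], and moment matching is a familiar way to adapt exact intervals approximately [8].

## 4 Combinatorial Analysis

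Match the examples of the smaller class with distinct examples of the other class, uniformly at random. Let $K$ be the number of correctly ordered pairs in the matching, and let $g_H(x)=\mathbf E[x^K\mid H]$. We include a short proof of the following known fact.

**Proposition 1 ([9])** *For every $m\times n$ ranking matrix with $m\le n$, there are $z_1,\dots,z_m\in[0,1]$ such that*

$$g_H(x)=\prod_{i=1}^m(1-z_i+z_ix). \tag{4}$$

*Proof.* The polynomial $g_H$ has nonnegative coefficients, degree at most $m$, and $g_H(1)=1$. It is therefore enough to show that its zeros are real.

We use induction on $m+n$, noting that transposition preserves $g_H$. The case $m=0$ is trivial. Otherwise, remove the highest-ranked example and let $g$ be the polynomial of the remaining matrix.

If that example is positive, its row consists of ones and $g_H=xg$. If it is negative, its column consists of zeros, and for $m=n$ we have $g_H=g$.

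There remains a column of zeros with $m<n$. Let $r_j$ count the sets of $j$ ones in distinct rows and columns. Then

$$g_H(x)=\sum_j\frac{r_j\,(x-1)^j}{n(n-1)\cdots(n-j+1)},$$

and $g$ is given by the same formula with $n-1$ in place of $n$. Hence

$$g_H=g+\frac{1-x}{n}\,g'=\frac{(1-x)^{n+1}}{n}\Big(\frac{g}{(1-x)^n}\Big)'.$$

Let $d<n$ be the degree of $g$. The function $g/(1-x)^n$ has $d$ zeros in $(-\infty,0]$, counted with multiplicity, and tends to zero at $-\infty$. By Rolle's theorem, $g_H$ has $d$ real zeros. Its degree is at most $d$. $\square$

We call $z_1,\dots,z_m$ the *pseudo-values* of $H$. They never need to be computed, because $W$ and $\Delta$ control their first two moments. Write $H^{ij}$ for $H$ without row $i$ and column $j$.

**Proposition 2** *Let $2\le m\le n$ and $n\ge3$. The pseudo-values of $H$ have mean $\hat A$. For all $i,j$, the $m-1$ pseudo-values of $H^{ij}$ satisfy*

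$$\sum_l z_l\ge m-1-\frac{W}{n-1},\qquad \sum_l(z_l-\bar z)^2\le\frac{\Delta}{(n-1)(n-2)}. \tag{5}$$

*Proof.* First consider $H$ itself. It has $W^2-\sum R_i^2-\sum C_j^2+W$ ordered pairs of zeros in distinct rows and columns. Computing the first two factorial moments of $m-K$, directly and from (4), gives

$$\sum_l(1-z_l)=\frac Wn,\qquad \sum_{l\ne l'}(1-z_l)(1-z_{l'})=\frac{W^2-\sum R_i^2-\sum C_j^2+W}{n(n-1)}.$$

Thus $\bar z=\hat A$ and

$$n(n-1)\sum_l(z_l-\bar z)^2=\Delta-W\Big(1-\frac{W}{mn}\Big)\le\Delta.$$

These identities also apply to $H^{ij}$. It remains to check that deleting a row or a column increases neither $W$ nor $\Delta$. This is clear for $W$.

Deleting a row removes one entry from the list $(R_i)$, which cannot increase its centered sum of squares. The old vector $(C_j)$ is the new one plus the indicator of the zeros in the deleted row. Both summands are nondecreasing functions of $Y_j$, so their covariance is nonnegative. The centered sum of squares of $(C_j)$ therefore does not increase either. Columns are treated in the same way. $\square$

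## 5 Variance of the AUC for a Given Minimum Error Rate

Let $k$ be the minimum of $x+y$ along the curve, so that $k\le m$. For a sample, $k$ is the smallest number of errors made by any threshold on that sample.

**Proposition 3** *Let $0<m\le n$. Every continuous monotone curve from $(0,n)$ to $(m,0)$ satisfies $k^2/2\le W\le nk$. With $u=\sqrt{n^2-2nk+2W}-(n-k)$, it also satisfies*

$$\Delta\le\Delta_+(W,k)=\frac{2k^3}{3}+u(n^2-k^2)+nu^2+\frac{u^3}{3}-\frac{NW^2}{mn}. \tag{6}$$

*Equality holds when $\mathcal M$ is the part of the box where $x+y\le k$ or $x\le u$. The smallest $\Delta$ for given $W$ and $k$ is attained by the part of the box where $x\le k$ and $x+y\le s^*$, with $s^*\ge k$ chosen to give area $W$.*

*Proof.* Let $E_s=\{x:(x,s-x)\in\mathcal M\}$ and let $\rho(s)$ be its Lebesgue measure. Then $W=\int\rho$, and by (2) we must bound $2\int s\rho(s)\,ds$. Since $\mathcal M$ contains the triangle $x+y\le k$, we have $\rho(s)=s$ for $s\le k$. Two further properties hold.

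(a) *The function $\rho$ is nonincreasing on $[k,\infty)$.* Choose $(x_0,y_0)$ on the curve with $x_0+y_0=k$. Every point of $\mathcal M$ has $x\le x_0$ or $y\le y_0$. On the line $x+y=s$, the points of the first kind project onto a subset of $[0,x_0]$ that shrinks as $s\ge k$ grows. Those of the second kind project onto a shrinking subset of $[0,y_0]$. The two measures add up to $\rho(s)$.

(b) *For $n\le s<s'$, we have $\rho(s')\le(\rho(s)-(s'-s))_+$.* Both coordinates of a point of the box with $x+y=s'$ are at least $s'-s$. Hence $E_s$ contains $E_{s'}-[0,s'-s]$. If $E_{s'}$ is nonempty, this set has measure at least $\rho(s')+s'-s$.

For $0\le u\le k$ and $s\ge k$, put

$$\rho_u(s)=\min\{u,\,(n+u-s)_+\},\qquad\text{so that}\qquad \int_k^\infty\rho_u=u(n-k)+\frac{u^2}2.$$

By (a) and (b), if $\rho\le\rho_u$ at some point of $[k,\infty)$, then $\rho\le\rho_u$ at every later point. Since $\rho(k)=\rho_k(k)$, we get $\rho\le\rho_k$, and thus $k^2/2\le W\le nk$.

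The value of $u$ in the statement makes $\int_k^\infty(\rho-\rho_u)=0$. The integrand is nonnegative before some point $s_0$ and nonpositive after it. Therefore $\int_k^\infty(s-s_0)(\rho-\rho_u)\,ds\le0$, and

$$2\int_0^\infty s\rho\le\frac{2k^3}3+2\int_k^\infty s\rho_u=\frac{2k^3}{3}+u(n^2-k^2)+nu^2+\frac{u^3}3.$$

This proves (6).

Among functions $0\le\rho\le\rho_k$ on $(k,\infty)$ with a given integral, $\int s\rho$ is smallest for $\rho_k1_{s\le s^*}$. The two regions in the statement have profiles $\rho_u$ and $\rho_k1_{s\le s^*}$ on $(k,\infty)$, and both have minimum error $k$. $\square$

Apply (6) in the $p\times q$ box, with $\delta=1-A$ and minimum error rate $e$. The largest possible asymptotic variance is

$$v_+(\delta,e)=\frac{\frac23e^3+u(q^2-e^2)+qu^2+\frac13u^3}{(pq)^2}-\frac{\delta^2}{pq},\qquad u=\sqrt{q^2-2qe+2pq\delta}-(q-e).$$

If $\delta<e/p$, the extremal curve has a slanted edge. The equality condition for (3) then shows that $v_+$ is strictly smaller than $v_0=\delta(1-\delta)/p$.

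When the classes are very uneven, the balanced error rate is a more natural parameter.

**Corollary 1** *Let $\beta$ be the minimum of $x/m+y/n$ along the curve. Put $\delta=W/(mn)$ and $u=\sqrt{1-2\beta+2\delta}-(1-\beta)$. Then*

$$\frac{\Delta}{mn}\le n\Big[u+\frac{(\beta-u)^3}{3}\Big]+m\Big[u^2+\frac{(\beta-u)^2(\beta+2u)}{3}\Big]-N\delta^2,$$

*and some curve with the same $\beta$ and $\delta$ attains equality.*

*Proof.* Rescale the box to the unit square and let $r(x)$ be the height of $\mathcal M$. Then

$$\frac{\Delta}{mn}=2m\iint_{\mathcal M}(x+y)+(n-m)\int r^2-N\delta^2.$$

By Proposition 3, the double integral is largest for the height $r_u$ that equals $1$ on $[0,u]$ and $(\beta-x)_+$ afterwards. Also, $r\le r_u$ on $[0,u]$ and $r\ge r_u$ afterwards, and the two have the same integral. Since $r+r_u$ is nonincreasing, $\int(r-r_u)(r+r_u)\le0$. Thus $r_u$ also maximizes $\int r^2$. Evaluating at $r_u$ gives the bound. $\square$

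## 6 Theory and Analysis

Fix $\epsilon\in(0,1)$ and let $\bar\Delta$ be any statistic with $\bar\Delta\ge\Delta$. Put

$$S=m-1-\frac{W}{n-1},\qquad V=\frac{\bar\Delta}{(n-1)(n-2)}.$$

Suppose that $S>0$. For $\frac{S}{m-1}\le b\le\min\{1,\frac S{m-1}+\frac VS\}$, let $B_b$ have the beta distribution with parameters $S/b+1$ and $m-S/b$. For $0<a<\hat A$, define

$$\pi(a)=\frac{\max_b\,\mathbf P(bB_b\le a)}{1-\big((1-\hat A)/(1-a)\big)^m},$$

where the probability refers to $B_b$ alone. The function $\pi$ is nondecreasing. Let

$$L(W,\bar\Delta)=\sup\{a\in(0,\hat A):\pi(a)\le\epsilon/2\},$$

with $L=0$ if $S\le0$ or if the set is empty. Our interval is

$$I(W,\bar\Delta)=\big[\,L(W,\bar\Delta),\ 1-L(mn-W,\bar\Delta)\,\big].$$

For $b=1$, the beta probability is that of the Clopper–Pearson bound with $m$ trials and $W/(n-1)$ errors. For a perfect ranking, $L=(\epsilon/2)^{1/m}$.

We first construct a valid test that uses the whole ranking. Assume $0<A<1$, and let $t_-=-1/(1-A)$ and $t_+=1/A$. Averaging over injections $\tau$ from rows to columns, define

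$$\ell_H(t)=\operatorname*{avg}_\tau\prod_i\big(1+t(h_{i\tau(i)}-A)\big)=\prod_i\big(1+t(z_i-A)\big). \tag{7}$$

The second equality follows from (4). All factors are nonnegative on $[t_-,t_+]$. Disjoint pairs are independent, so $\mathbf E[\ell_H(t)]=1$. Put

$$J(H)=\int_{t_-}^{t_+}\ell_H(t)\,dt,\qquad \Pi(H)=\frac1{J(H)}\int_{t_-}^0\ell_H(t)\,dt,\qquad \eta(H)=\ell_H(t_-).$$

We use Harris's inequality [11] in the following form: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

**Proposition 4** *Let $\alpha>0$, and let $D$ be the event that $\eta(H)<1$ and $\Pi(H^{ij})\le\alpha(1-\eta(H))$ for all $i,j$. Then $\mathbf P(D)\le\alpha$.*

*Proof.* Raising an entry of a matrix can only decrease $\ell(t)$ for $t_-\le t\le0$, and can only increase it for $0\le t\le t_+$. Hence $\Pi$ and $\eta$ are nonincreasing in the entries, and $1_D$ is nondecreasing.

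Differentiating (7) gives $\ell_H'=\frac1n\sum_{i,j}(h_{ij}-A)\,\ell_{H^{ij}}$. If $\varphi$ is a function of $H$ that is invariant under row and column permutations, exchangeability yields

$$\mathbf E[\varphi\,\ell_H'(t)]=m\,\mathbf E[\varphi\,(h_{11}-A)\,\ell_{H^{11}}(t)]. \tag{8}$$

Integrate (8) over $[t_-,0]$, taking $\varphi=1/(1-\eta(H))$ on $D$ and $\varphi=0$ elsewhere. Since $\ell_H(0)=1$, this gives

$$\mathbf P(D)=m\,\mathbf E\Big[(h_{11}-A)\,1_D\,J(H^{11})\,\frac{\Pi(H^{11})}{1-\eta(H)}\Big].$$

Next integrate (8) over $[t_-,t_+]$ with $\varphi=1_D$:

$$1\ge\mathbf E\big[1_D(\ell_H(t_+)-\ell_H(t_-))\big]=m\,\mathbf E\big[(h_{11}-A)\,1_D\,J(H^{11})\big].$$

Combining the two displays,

$$\alpha-\mathbf P(D)\ge m\,\mathbf E[(h_{11}-A)\,\Psi],\qquad \Psi=1_D\,J(H^{11})\Big(\alpha-\frac{\Pi(H^{11})}{1-\eta(H)}\Big).$$

Condition on all scores except $X_1$ and $Y_1$, which fixes $H^{11}$. On $D$, the last factor of $\Psi$ is nonnegative and nondecreasing in the remaining entries. Thus $\Psi$ is nondecreasing in $(X_1,-Y_1)$. So is $h_{11}-A$, which has conditional mean zero. Harris's inequality gives $\mathbf E[(h_{11}-A)\Psi]\ge0$. $\square$

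**Theorem 1** *Let $2\le m\le n$, $n\ge3$ and $0<\epsilon<1$. For all continuous $F,G$ and every statistic $\bar\Delta\ge\Delta$,*

$$\mathbf P\big(A\in I(W,\bar\Delta)\big)\ge1-\epsilon.$$

*Proof.* Negating all scores replaces $(A,W)$ by $(1-A,mn-W)$ and preserves $\Delta$. It is therefore enough to prove $\mathbf P(L>A)\le\epsilon/2$. This is immediate if $A$ is $0$ or $1$.

Otherwise, suppose that $L>A$. Then $S>0$, $\hat A>A$ and $\pi(A)\le\epsilon/2$. We show that the event $D$ of Proposition 4 occurs with $\alpha=\epsilon/2$. By (7) and the inequality of arithmetic and geometric means,

$$\eta(H)=\prod_i\frac{1-z_i}{1-A}\le\Big(\frac{1-\hat A}{1-A}\Big)^m<1.$$

It remains to prove that $\Pi(H^{ij})\le\max_b\mathbf P(bB_b\le A)$.

Take the $m-1$ pseudo-values of $H^{ij}$. By (5), we can multiply them by a common factor at most one so that their sum is $S$. This can only increase the ratio $\Pi$ computed from the product in (7), and their centered sum of squares remains at most $V$. For the rescaled values, $b=\sum z_l^2/S$ lies in the range used to define $\pi$. If $b\le A$, then $\mathbf P(bB_b\le A)=1$ and we are done. Assume $b>A$, and put $\nu=S/b$.

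Fix $t\in(t_-,t_+)$ and let $f(z)=\log(1+t(z-A))$. On $[0,1]$, $f'''$ has the sign of $t$. Let $Q$ be the quadratic that agrees with $f$ at $0$ and $b$ and has the same derivative at $b$. The interpolation remainder is

$$f(z)-Q(z)=\tfrac16f'''(\xi)\,z(z-b)^2$$

for some $\xi\in[0,1]$. It is nonnegative for $t>0$ and nonpositive for $t<0$.

Weights $m-1-\nu$ at $0$ and $\nu$ at $b$ reproduce the sums of $1$, $z_l$ and $z_l^2$. Hence $\sum Q(z_l)=(m-1-\nu)f(0)+\nu f(b)$. It follows that $\prod_l(1+t(z_l-A))$ is at least

$$\bar\ell(t)=(1-tA)^{m-1-\nu}\big(1+t(b-A)\big)^{\nu}$$

for $t>0$, and at most $\bar\ell(t)$ for $t<0$. Therefore

$$\Pi(H^{ij})\le\frac{\int_{t_-}^0\bar\ell}{\int_{t_-}^{t_+}\bar\ell}.$$

Substitute $x=(A/b)(1+t(b-A))$. Then $1-x=(1-A/b)(1-tA)$, so $\bar\ell$ is proportional to $x^\nu(1-x)^{m-1-\nu}$. The points $t_-$, $0$ and $t_+$ are sent to some $x_-\ge0$, to $A/b$ and to $1$. Lowering $x_-$ to $0$ in both integrals can only increase the ratio, which then equals $\mathbf P(B_b\le A/b)$. $\square$

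We may take for $\bar\Delta$ any of $\Delta_0(W)$, $\Delta_+(W,k)$, the bound of Corollary 1, or $\Delta$ itself. These bounds hold for every sample. No correction is therefore needed for choosing the best threshold on the test set.

Let $\Phi$ be the standard normal distribution function and let $c_\epsilon=\Phi^{-1}(1-\epsilon/2)$.

**Theorem 2** *Consider any sequence of inputs with $N\to\infty$, $m/N\to p\in(0,1/2]$, $\hat A$ converging in $(0,1)$, and $N\bar\Delta/(mn)^2\to\bar v<\infty$. Then*

$$\limsup\sqrt N\,|I(W,\bar\Delta)|\le2c_\epsilon\sqrt{\bar v}.$$

*Proof.* Fix $c>c_\epsilon\sqrt{\bar v}$ and let $a=\hat A-c/\sqrt N$. The denominator of $\pi(a)$ tends to one. Write the maximizing $b$ as $S/(m-1)+V'/S$, with $0\le V'\le V$. Then

$$\mathbf E[bB_b]=\frac{S+b}{m+1}=\hat A+O(N^{-1}),\qquad \operatorname{Var}(bB_b)=\frac{(S+b)(mb-S)}{(m+1)^2(m+2)}=\frac{V'}{m^2}+O(N^{-2}).$$

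Every subsequence has a further subsequence along which $NV'/m^2\to v'\in[0,\bar v]$. If $v'=0$, Chebyshev's inequality gives $\pi(a)\to0$. If $v'>0$, both beta parameters tend to infinity, so $B_b$ is asymptotically normal and $\pi(a)\to\Phi(-c/\sqrt{v'})<\epsilon/2$. Hence $L\ge a$ for large $N$. The other endpoint is treated in the same way. $\square$

The choices $\Delta_0$, $\Delta_+$ and $\Delta$ give $\bar v=v_0$, $v_+$ and $v$ respectively. The last matches the first-order length of the interval of [7]. We now show that the first two cannot be improved with the corresponding information.

**Theorem 3** *Let $N\to\infty$ with $m\le n$ and $m/N\to p\in(0,1/2]$. Let $I_N(W,k)$ be intervals that cover $A$ with probability at least $1-\epsilon$ for all continuous $F,G$. Put*

$$\lambda_N(\delta,e)=\sqrt N\,\big|I_N(\lfloor mn\delta\rfloor,\lfloor Ne\rfloor)\big|.$$

*(i) If $k$ is the minimum number of errors over thresholds, then for every closed rectangle $\Theta\subset\{0<e<p,\ e^2/2<pq\delta<qe\}$,*

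$$\liminf_N\int_\Theta\lambda_N\ge2c_\epsilon\int_\Theta\sqrt{v_+}.$$

*The interval $I(W,\Delta_+(W,k))$ attains this bound.*

*(ii) If $k$ is the number of errors at a fixed threshold, then for every closed rectangle $\Theta\subset\{0<p\delta<e<p\}$,*

$$\liminf_N\int_\Theta\lambda_N\ge2c_\epsilon\int_\Theta\sqrt{v_0}.$$

*The interval $I(W,\Delta_0(W))$, which ignores $k$, attains this bound.*

*Proof.* Theorem 2 holds along arbitrary sequences, hence uniformly on $\Theta$. Together with Theorem 1, it gives attainment. We prove the lower bounds in three steps, assuming that $\Theta$ has positive area.

*Step 1: nearly extremal distributions.* Fix a small $\gamma>0$. For $\theta=(\delta,e)\in\Theta$, take the polygonal curve with vertices

$$\begin{aligned}
&\text{(i)}&&(0,q),\ (u,q),\ (u,e+\gamma-u),\ (e,\gamma),\ (e,0),\ (p,0),\\
&\text{(ii)}&&(0,q),\ (u,q),\ (u,e-u),\ (u,\gamma),\ (u+\gamma,0),\ (p,0),
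\end{aligned}$$

where $u$ is chosen to give area $pq\delta$. By compactness of $\Theta$, for small $\gamma$ these are monotone curves whose edges all have positive length. For finite $N$, use $m/N$ and $n/N$ in place of $p$ and $q$.

Assign consecutive score intervals to the edges. On each interval let $F$ and $G$ be uniform, with masses proportional to the horizontal and vertical extents of the edge. Then $A=1-\delta$.

In case (ii), place the fixed threshold at the vertex $(u,e-u)$ and let $k'=k$. In case (i), let $k'$ be the number of errors at the vertex $(e,0)$. On the first three edges the population error rate is at least $e+\gamma$. The sample error count decreases along the fourth edge and increases along the fifth. By uniform convergence of the empirical distribution functions, $k=k'$ with probability tending to one.

Let $\sigma^2(\theta)$ be the asymptotic variance $v$ of this curve. By (2), as $\gamma\to0$ it tends uniformly to $v_+$ in case (i) and to $v_0$ in case (ii).

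*Step 2: a local limit.* Let $U,U'$ be independent and uniform on $[0,1)$, and put

$$\hat\theta=\Big(\frac{W+U}{mn},\frac{k+U'}{N}\Big),\qquad Z=\sqrt N(\hat\theta-\theta).$$

We claim that, for each $\theta$, $Z$ converges in total variation to a centered normal vector whose first coordinate has variance $\sigma^2(\theta)$.

The class counts in the score intervals form two independent multinomial vectors. Drop two redundant coordinates, the highest positive count and the lowest negative count. Replace the positive count of the first interval by $k'$. This is a unimodular change of integer coordinates. By the multinomial local limit theorem, the resulting vector converges to a normal vector in total variation, after adding independent uniform variables and standardizing.

Given the counts, $W$ is a bilinear function of them plus the Mann–Whitney statistic of the examples on the slanted edge. There the two classes have the same conditional distribution. That statistic is therefore asymptotically normal [14]. Its probabilities are proportional to the coefficients of a Gaussian binomial polynomial, which are symmetric and unimodal [20]. Symmetric unimodal densities that converge weakly to a normal law converge almost everywhere, and hence in $L^1$.

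Thus, uniformly over bounded standardized counts, the conditional law of $Z_1$ is within $o(1)$ in total variation of a normal law with a fixed positive variance and a mean linear in those counts. Integrating out the counts other than $k'$ gives the claimed convergence. The asymptotic normality of $\hat A$ identifies the variance of the first coordinate.

*Step 3: averaging.* Draw $\theta$ from the density proportional to $\sigma$ on $\Theta$. By Step 2 and dominated convergence, $(\theta,Z)$ converges in total variation. The map $(\theta,Z)\mapsto(\theta+Z/\sqrt N,Z)$ preserves Lebesgue measure and tends to the identity. By continuity of translations in $L^1$, $(\hat\theta,Z)$ has the same limit.

Coverage means that $Z_1$ lies in an interval determined by $\hat\theta$, of length $\lambda_N(\hat\theta)$. A normal law gives the most mass to an interval of given length when the interval is centered. Therefore

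$$1-\epsilon\le\frac{\int_\Theta\sigma\,\big[2\Phi(\lambda_N/(2\sigma))-1\big]}{\int_\Theta\sigma}+o(1)\le2\Phi\Big(\frac{\int_\Theta\lambda_N}{2\int_\Theta\sigma}\Big)-1+o(1),$$

where the second inequality uses the concavity of $\Phi$ on $[0,\infty)$. Hence $\liminf\int_\Theta\lambda_N\ge2c_\epsilon\int_\Theta\sigma$. Letting $\gamma\to0$ completes the proof. $\square$

## 7 Comparisons

We evaluate the asymptotic formulas in the exponential model of Hanley and McNeil [10], where their variance is correct. The ROC curve is $t\mapsto t^r$ with $r=(1-A)/A$. For $A>1/2$, the parameter of Corollary 1 is $\beta=1-(1/r-1)\,r^{1/(1-r)}$, and for $A=1/2$ it is $\beta=1$. The true variance is

$$v=\frac{A^2(1-A)}{p(1+A)}+\frac{A(1-A)^2}{q(2-A)}.$$

| $A$ | $\beta/2$ | Equal classes: AUC only | Equal classes: with minimum error | Rare positives: AUC only | Rare positives: with minimum balanced error |
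|---|---|---|---|---|---|
| 1/2 | 0.500 | 1.22 | 1.00 | 1.73 | 1.00 |
| 2/3 | 0.375 | 1.24 | 1.03 | 1.58 | 1.14 |
| 3/4 | 0.308 | 1.26 | 1.06 | 1.53 | 1.16 |
| 4/5 | 0.264 | 1.28 | 1.08 | 1.50 | 1.18 |
| 9/10 | 0.162 | 1.33 | 1.15 | 1.45 | 1.21 |

Table 1: The ratio $\sqrt{\bar v/v}$, which compares the asymptotic length in Theorem 2 with that of the normal interval using the true variance. "Rare positives" denotes the limit of this ratio as $p\to0$. The entries are evaluations of the formulas; no simulation is involved.

With equal classes and $A=0.8$, the AUC alone gives a valid interval that is asymptotically 28% longer than the parametric one. Adding the minimum error rate reduces the excess to 8%, and coverage still holds when the exponential model is false.

## 8 Conclusion

An error rate can tighten a distribution-free interval for the AUC, as Cortes and Mohri suggested, if it is the minimum over thresholds. Together with the empirical AUC and the class sizes, it yields an explicit interval with finite-sample coverage and the smallest possible first-order average length. An evaluation report that includes this number, or better still $\Delta$, lets its readers compute such an interval without the scores.

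Our optimality statement is asymptotic and averaged over the reported values, and we have not proved it for the balanced error rate. The paired comparison of two classifiers is also not covered: the difference of two ranking matrices lacks the monotonicity used in Proposition 4.
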